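\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Global analyticity of eigenvalues]{Global analyticity of eigenvalues under parametric perturbations of arbitrary rank for complex and real matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The eigenvalues of $A+\tau UV^*$ are studied as global functions of $\tau$, for perturbations of any rank $k$. For arbitrary complex $A$ and $U$ of rank $k$, and generic $V$, the exact number of nonzero branch points and the monodromy group are found. For almost all $V$ the moving eigenvalues are simple and analytic for real $\tau\ne0$. For an arbitrary real $A$ the least number of nonzero real branch points over generic real perturbations of rank $k$ is determined. It is $0$, $1$ or $2$, depending on the real Jordan blocks of $A$ and on $k$. In particular, if $A$ has no real eigenvalues, then it is $0$ exactly when $4$ divides $k$.
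\end{abstract}
\maketitle

\section{Introduction}

Let $A$ be a square matrix and $B$ a matrix of rank $k$. The way in which the eigenvalues of $A+\tau B$ leave the spectrum of $A$ is described by Lidskii's theorem \cite{Lid}, see also Kato \cite{Kato} and Moro, Burke and Overton \cite{MBO}. H\"ormander and Melin \cite{HM}, Moro and Dopico \cite{MD} and Savchenko \cite{Sav} showed that a generic $B$ removes the $k$ largest Jordan blocks at each eigenvalue. For a fixed $\tau\neq0$ the new eigenvalues are generically simple, see De Ter\'an, Mehl and Mehrmann \cite{DMM}.

Following the eigenvalues for all $\tau$ is harder, since they collide and branch. For generic complex perturbations of rank one, Ran and Wojtylak \cite{RW1} proved that the new eigenvalues are never triple, and that they are double for at most $2l-2$ values of $\tau$, where $l$ is the degree of the minimal polynomial of $A$. In \cite[Theorem 11]{RW2} they showed that generically these eigenvalues are analytic on $(0,+\infty)$. They also showed that for real matrices a collision may be stable, and that for $k=1$ a collision is forced if $A$ has no real eigenvalues \cite[Theorem 13, Proposition 15]{RW2}. The sequel \cite{RW3} concerns large $\tau$. At the other extreme, a generic $n\times n$ pair $A,B$ has $n(n-1)$ branch points, see Shapiro and Zarembo \cite{SZ}. Galois groups of root loci were studied by Byrnes and Stevens \cite{BS}.

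We extend the global theorem of \cite{RW2} in two directions. Sections \ref{s:prel} and \ref{s:ends} prepare the tools. In Section \ref{s:global} the restriction to rank one is removed. For any fixed $A$ and $U$ of rank $k$, and generic complex $V$, Theorem \ref{th:complex} gives the exact number of branch points of the moving eigenvalues of $A+\tau UV^*$. It shows that their monodromy group is the full symmetric group, apart from one trivial case, and it yields analyticity on the real half-axes for almost all $V$.

In the complex case the branch points can be moved off the real axis by rotating $V$. No such device exists for real matrices, which are the subject of Section \ref{s:real}. For every real $A$ and every $k$, Theorem \ref{th:real} gives the least number of real branch points of a generic real perturbation, both factors being free. This decides when the eigenvalues can be defined analytically on the two half-axes, or on one of them, for an open set of real perturbations (Corollary \ref{cor:real}). Other structured classes are not treated.

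One of the obstructions depends on $k$ modulo $4$. It comes from an orientation argument in the spirit of Lax \cite{Lax} and of Friedland, Robbin and Sylvester \cite{FRS}, who considered three-dimensional spaces of matrices with real spectrum. Most of the work goes into showing that only two obstructions exist. One step there is a matrix analogue of Brusotti's independent smoothing of nodes \cite{Bru}.

\section{Preliminaries}\label{s:prel}

Let $A\in\C^{n\times n}$ and $1\le k\le n$. Let $\lambda_1,\dots,\lambda_r$ be the distinct eigenvalues of $A$, and let $n_{j,1}\ge n_{j,2}\ge\cdots$ be the sizes of the Jordan blocks at $\lambda_j$, followed by zeros. The blocks with $i\le k$ are called \emph{leading}, and $\kappa_j$ is their number at $\lambda_j$. Put $s_{j,i}=\sum_{i<l\le k}n_{j,l}$, $d=\sum_js_{j,0}$ and
\begin{equation}\label{N}
N(A,k)=k(2d-k-1)-\sum_{j=1}^r\sum_{i=1}^{\kappa_j}\bigl((2i-1)n_{j,i}-1\bigr).
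\end{equation}

Let $B$ have rank at most $k$. The coefficient of $\tau^i$ in $\chi(\lambda,\tau)=\det(\lambda I-A-\tau B)$ vanishes for $i>k$. For $i\le k$ it is a linear combination of minors of $\lambda I-A$ of order $n-i$. By the Smith form it is divisible by $D_i(\lambda)=\prod_j\prod_{l>i}(\lambda-\lambda_j)^{n_{j,l}}$. Hence $P=P_B:=\chi/D_k$ has the form
\begin{equation}\label{P}
P=\sum_{i=0}^k\tau^ip_i(\lambda),\quad p_0=\prod_j(\lambda-\lambda_j)^{s_{j,0}},\quad \deg p_i\le d-i,\quad (\lambda-\lambda_j)^{s_{j,i}}\mid p_i .
\end{equation}
The $d$ roots of $P(\cdot,\tau)$ are the \emph{moving eigenvalues}, while the roots of $D_k$ stay frozen. Let $\Delta(\tau)$ be the discriminant of $P(\cdot,\tau)$. Its nonzero roots are the \emph{exceptional points}. For $B=UV^*$ with $U,V\in\C^{n\times k}$ we have
\begin{equation}\label{G}
\chi=\det(\lambda I-A)\det(I-\tau G(\lambda)),\qquad G(\lambda)=V^*(\lambda I-A)^{-1}U .
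\end{equation}

\emph{Generic} means outside a proper algebraic subset. A pair $(A,U)$ is \emph{controllable} if the columns of $U,AU,A^2U,\dots$ span the whole space. We use three standard facts, see \cite{Son}. Controllability is equivalent to $[\lambda I-A,\ U]$ having full row rank for all $\lambda$ (Hautus test). It implies that $A+UK$ can be given any spectrum by a choice of $K$. Finally, if $u$ is a cyclic vector of $A$, then every strictly proper rational function with denominator $\det(\lambda I-A)$ equals $v^\top(\lambda I-A)^{-1}u$ for some $v$, which is real if the data are.

\section{The eigenvalues for small and large $|\tau|$}\label{s:ends}

Let $P$ satisfy \eqref{P}, and let $\gamma_{j,i}$ be the coefficient of $(\lambda-\lambda_j)^{s_{j,i}}$ in $p_i$. If $n_{j,i}=a\ge1$ exactly for $i_0<i\le i_1$ (among $i\le k$), put
$$E_{j,a}(w)=\sum_{i=i_0}^{i_1}\gamma_{j,i}w^{i_1-i}.$$
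We say that $(Z_j)$ holds if each $E_{j,a}$ has $i_1-i_0$ distinct nonzero roots. Further, let $h(\eta)=\sum_ic_i\eta^{k-i}$, where $c_i$ is the coefficient of $\lambda^{d-i}$ in $p_i$. The next lemma is the usual Newton polygon argument, with the uniformity that we need.

\begin{lemma}\label{ends}
{\rm(i)} $(Z_j)$ holds if and only if the roots of $P$ tending to $\lambda_j$ as $\tau\to0$ are
\begin{equation}\label{puis}
\lambda_j+(\varphi_i\tau)^{1/n_{j,i}}(1+o(1)),\qquad i=1,\dots,\kappa_j,
\end{equation}
with all values of the radicals, where the $\varphi_i$ are nonzero and are distinct for blocks of equal size. These roots are then simple for $0<|\tau|\le\rho$, with one $\rho>0$ for all polynomials \eqref{P} close to $P$.

{\rm(ii)} Let $\deg p_k=d-k$. As $\tau\to\infty$, $d-k$ roots tend to the roots of $p_k$. The other $k$ roots, divided by $\tau$, tend to the roots of $h$, which are nonzero. A simple root of $p_k$ or $h$ gives a simple root of $P$ which is single valued near $\tau=\infty$. This is locally uniform in $P$, and uses only that $p_0$ is monic of degree $d$ and $\deg p_i\le d-i$.
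\end{lemma}

\begin{proof}
(i) The number $ai+s_{j,i}$ takes its least value $b$ exactly for $i_0\le i\le i_1$. Thus $t^{-b}P(\lambda_j+t\eta,t^a)$ is a polynomial in $t,\eta$, equal to $\eta^{s_{j,i_1}}E_{j,a}(\eta^a)$ at $t=0$. Under $(Z_j)$ its $a(i_1-i_0)$ nonzero roots at $t=0$ are simple, so they persist uniformly for small $t$ and nearby $P$. Different $a$ give roots at different orders of distance from $\lambda_j$, and together they give all $s_{j,0}$ roots. Conversely, the same substitution in the product of the linear factors given by \eqref{puis} shows that $E_{j,a}$ is a nonzero multiple of $\prod_{n_{j,i}=a}(w-\varphi_i)$.

(ii) Both $\tau^{-k}P(\lambda,\tau)$ and $\tau^{-d}P(\tau\eta,\tau)$ are polynomials in $1/\tau$, with constant terms $p_k(\lambda)$ and $\eta^{d-k}h(\eta)$. Also $h(0)=c_k\ne0$. Apply Rouch\'e's theorem and the implicit function theorem.
\end{proof}

For $B=UV^*$ one has $h(\eta)=\det(\eta I-V^*U)$. So $\deg p_k=d-k$ means that $\C^n=\Ran B\oplus\Ker B$, with $B$ of rank $k$. In this decomposition
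\begin{equation}\label{Z}
B=\begin{bmatrix}C&0\\0&0\end{bmatrix},\quad A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&Z\end{bmatrix},\quad D_kp_k=(-1)^k\det C\,\det(\lambda I-Z).
\end{equation}
We call $Z$ the \emph{compression} of $A$.

We say that $P_B$, or $B$, is \emph{regular} if all $(Z_j)$ hold, $\deg p_k=d-k$, the roots of $p_k$ and of $h$ are simple, and the nonzero roots of $\Delta$ are simple.

\begin{proposition}\label{regular}
Regularity is a Zariski open condition on the polynomials \eqref{P}. If $P$ is regular, then:
\begin{itemize}
\item[(i)] there are exactly $N(A,k)$ exceptional points; at each of them exactly two roots meet, and they have a square root branch point;
\item[(ii)] if $A$ is not scalar, then $P$ is irreducible and the monodromy group of its roots is the symmetric group $S_d$.
\end{itemize}
\end{proposition}

\begin{proof}
Assume all conditions but the last one; they are clearly Zariski open. Up to sign, $\Delta$ is the product of the differences $\mu-\mu'$ over ordered pairs of roots. At infinity such a difference grows like $\tau$ if one of the roots is unbounded, and otherwise it has a nonzero limit. So
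$$\deg\Delta=d(d-1)-(d-k)(d-k-1)=k(2d-k-1).$$
For a root $\mu$ in \eqref{puis} put $\omega(\mu)=1/n_{j,i}$. If $\mu,\mu'$ tend to the same $\lambda_j$, their difference has order $\min(\omega(\mu),\omega(\mu'))$ at $\tau=0$. Pairs within the $i$-th block contribute $n_{j,i}-1$ to the order of $\Delta$, and pairs from blocks $l<i$ contribute $2n_{j,i}$ for each $l$. The order of $\Delta$ at $0$ is therefore the double sum in \eqref{N}. Removing this power of $\tau$ leaves a polynomial of degree $N(A,k)$ not vanishing at $0$. This proves openness and the count.

If $m$ roots meet at $\tau_0$, their differences are $O(|\tau-\tau_0|^{1/m})$, so they contribute at least $m-1$ to the order of $\Delta$. At a simple zero there is thus one pair, and $(\mu-\mu')^2$ vanishes simply. This proves (i).

For (ii) suppose $P=P_1P_2$, where $P_i$ is monic in $\lambda$ of degree $d_i\ge1$ and has $k_i$ unbounded roots. Then $\deg_\tau P_i\le k_i$. Also $k_i\geq1$, since by \eqref{puis} no root is constant. The square of the resultant $\prod(\mu-\mu')$, with $\mu$ a root of $P_1$ and $\mu'$ a root of $P_2$, divides $\Delta$. So the resultant has no nonzero roots, and its degree equals its order at $0$. The degree is $d_1k_2+k_1(d_2-k_2)$. The order is at most
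$$\sum_\mu\ \sum_{\mu':\,\mu'(0)=\mu(0)}\omega(\mu')=\sum_\mu\operatorname{ord}_{\tau=0}P_2(\mu(0),\tau)\le d_1k_2 .$$
Hence $d_2=k_2$, and each inner sum equals $d_2$. So all roots $\mu'$ tend to $\mu(0)$ and have $\omega(\mu')=1$. By symmetry the same holds for the roots of $P_1$, and $A$ is scalar.

Thus for nonscalar $A$ the monodromy group is transitive. It is generated by loops around the exceptional points and by a large circle. The former give transpositions, and the latter acts trivially by Lemma \ref{ends}(ii). A transitive group generated by transpositions is $S_d$.
\end{proof}

\section{Eigenvalues as global functions of the parameter}\label{s:global}

Let $U\in\C^{n\times k}$ have rank $k$. Let $\mathcal K$ be spanned by the columns of $U,AU,A^2U,\dots$, and put $A_0=A|_{\mathcal K}$. The subspace $\mathcal K$ is invariant for $A+\tau UV^*$, and the operator induced on the quotient does not depend on $\tau$ or $V$. Hence
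$$\det(\lambda I-A-\tau UV^*)=f(\lambda)P(\lambda,\tau),$$
where $f$ is fixed and $P$ is the characteristic polynomial of the restriction to $\mathcal K$. By the Hautus test all Jordan blocks of $A_0$ are leading. So $P$ is of the form \eqref{P} for $A_0$, with $d=\dim\mathcal K$.

\begin{theorem}\label{th:complex}
Let $A\in\C^{n\times n}$ and $U\in\C^{n\times k}$ of rank $k$ be fixed. For generic $V\in\C^{n\times k}$ the following holds.
\begin{itemize}
\item[(i)] $P(\cdot,\tau)$ has a multiple root for exactly $N(A_0,k)$ values $\tau\ne0$. At each of them exactly two roots meet, in a square root branch point.
\item[(ii)] Unless $A_0$ is scalar, the $d$ roots are branches of one algebraic function, with monodromy group $S_d$.
\item[(iii)] Each $z\in\C$ is a root of $P(\cdot,\tau)$ for at most $k$ values of $\tau$.
\end{itemize}
Moreover, let $\Gamma$ be a relatively closed subset of $\C\setminus\{0\}$ of area zero. For all $V$ outside a closed set of measure zero:
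\begin{itemize}
\item[(iv)] For every $\tau\in\Gamma$ the matrix $A+\tau UV^*$ has exactly $d$ eigenvalues outside $\sigma(A)$, and they are simple. If $\Gamma=\R\setminus\{0\}$, then in a sector around each half-axis they are given by $d$ analytic functions, unique up to ordering.
\end{itemize}
\end{theorem}

The proof rests on the following fact.

\begin{proposition}\label{generic}
Let $(A,U)$ be controllable, with $U\in\C^{n\times k}$ of rank $k$, and let $S\subset\C$ be finite. For generic $K\in\C^{k\times n}$ the matrix $B=UK$ is regular and $p_k$ has no root in $S$.
\end{proposition}

\begin{proof}
By Zariski openness it suffices to satisfy each condition on $(Z_j)$, $p_k$ and $h$ for one $K$, and the condition on $\Delta$ for almost all $K$.

Fix $j$ and a Jordan basis. Let $x_i$ be the eigenvector starting the $i$-th chain at $\lambda_j$, and let $y_i$ be the row of the dual basis corresponding to the end of that chain. Lidskii's theorem \cite[Theorem 2.1]{MBO} gives \eqref{puis} whenever $\Phi=[y_iBx_l]$ is diagonal with nonzero entries $\varphi_i$. The rows $y_iU$ are independent by the Hautus test, and so are the $x_l$. Hence $\Phi$ can be prescribed at will, and $(Z_j)$ holds for some $K$.

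Next choose a basis with $U=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$, write $A=[A_{il}]_{i,l=1}^2$ and take $K=[C,\ CY]$ with $C$ invertible. Then $h(\eta)=\det(\eta I-C)$, and the compression is similar to $A_{22}-A_{21}Y$. The pair $(A_{22},A_{21})$ passes the Hautus test. So the roots of $h$ and $p_k$ can be made simple, the latter outside $S$.

It remains to treat $\Delta(\tau)=\delta(\tau K)$, where $\delta(K)$ is the discriminant of the characteristic polynomial of $M=A+UK$. We may assume $n\ge2$. We claim that the set $W$ where $\delta$ and its gradient vanish has codimension at least $2$.

For fixed $\lambda$ the space $L=\{x:(\lambda I-A)x\in\Ran U\}$ has dimension $k$. Write $(\lambda I-A)x=U\Lambda x$ on $L$. Then $\Ker(\lambda I-M)$ is the kernel of $\Lambda-K|_L$, an arbitrary $k\times k$ matrix. Nullity at least $2$ is a condition of codimension $4$ (impossible for $k=1$). Letting $\lambda$ vary, we see that $M$ is nonderogatory outside a set of codimension at least $3$.

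Where $M$ is nonderogatory, the map $K\mapsto(\tr M^i)_{i=1}^n$ is a submersion. Otherwise $q(M)U=0$ for a nonzero polynomial $q$ of degree less than $n$. Since $(M,U)$ is controllable this gives $q(M)=0$, which is impossible. The power sums are coordinates on the space of monic polynomials, and there the discriminant is irreducible. So it vanishes together with its gradient only in codimension at least $2$. The claim follows.

Consequently almost every line through $0$ misses $W\setminus\{0\}$. Apply Sard's theorem to the projection of the manifold $\{\delta=0\}\setminus(W\cup\{0\})$ to $\mathbb P^{kn-1}$. It shows that almost every such line is transversal to this manifold. So for almost all $K$ the nonzero roots of $\delta(\tau K)$ are simple.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:complex}]
Apply Proposition \ref{generic} to $(A_0,U)$, with $K=V^*|_{\mathcal K}$ and $S=\sigma(A)$. Proposition \ref{regular} gives (i) and (ii). No root of $P$ is constant, so $P(z,\cdot)$ is a nonzero polynomial of degree at most $k$. This is (iii).

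Let $T(V)$ consist of the exceptional points and the nonzero roots of $P(z,\cdot)$ for $z\in\sigma(A)$. Each of these polynomials has degree $k$. Its order at $0$ is $\kappa_j$ if $z$ is the eigenvalue $\lambda_j$ of $A_0$, and $0$ otherwise. Thus $T(V)$ is finite and depends continuously on the generic $V$. So the set of $V$ which are not generic, or for which $T(V)$ meets $\Gamma$, is closed. As in \cite{RW2}, we now rescale $V$. Since $T(cV)=T(V)/\bar c$, this set meets each complex line through $0$ and a generic point in a null set. By Fubini's theorem it has measure zero. Now (iv) follows from the monodromy theorem in a sector which avoids $T(V)$.
\end{proof}

\begin{remark}
For $k=1$ formula \eqref{N} reads $N=d+r-2$, where $r$ is the number of eigenvalues of $A_0$, and (iii) says that the eigenvalue curves are disjoint. If $A_0$ and $A$ have the same minimal polynomial, we recover \cite[Theorem 11]{RW2}, and the bound $2l-2$ of \cite{RW1} becomes the exact number $l+r-2$. For other vectors $u$ the number $l$ in \cite[Theorem 11]{RW2} has to be replaced by $d$, as $A=\operatorname{diag}(0,1)$, $u=e_1$ shows. For $k=n$ and simple spectrum we get $N=n(n-1)$.
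\end{remark}

\begin{corollary}\label{both}
Let $A\in\C^{n\times n}$, $1\le k\le n$, and let $S$ be finite. For generic $U,V\in\C^{n\times k}$ the matrix $UV^\top$ is regular and $p_k$ has no root in $S$. If $A$ is real, the matrices with these properties form an open dense set of real matrices of rank $k$.
\end{corollary}

\begin{proof}
One such pair suffices, since a nonzero polynomial cannot vanish on an open set of real points. Let the $i$-th column of $U$ be the sum over $j$ of cyclic vectors of the $i$-th blocks at $\lambda_j$. If there are no such blocks, choose any column which keeps the rank full. Then $\mathcal K$ is the sum of the leading blocks, and Proposition \ref{generic} applies.
\end{proof}

\section{Real matrices}\label{s:real}

From now on all matrices are real.

\begin{theorem}\label{th:real}
Let $A\in\R^{n\times n}$ and $1\le k\le n$. Let $e$ be the number of leading Jordan blocks of even size at real eigenvalues of $A$. The least number of real exceptional points of a regular real $B$ of rank $k$ is
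$$\nu(A,k)=\begin{cases}2&\text{if $A$ has no real eigenvalue and $4\nmid k$,}\\ 1&\text{if $e$ is odd,}\\ 0&\text{otherwise.}\end{cases}$$
It is attained on a nonempty open set of real matrices of rank $k$.
\end{theorem}

\begin{corollary}\label{cor:real}
There is a nonempty open set of real $B$ of rank $k$ for which the moving eigenvalues of $A+\tau B$ can be defined analytically
\begin{itemize}
\item[(i)] on both $(-\infty,0)$ and $(0,+\infty)$ if and only if $\nu(A,k)=0$;
\item[(ii)] on $(0,+\infty)$ if and only if $A$ has a real eigenvalue or $k$ is even.
\end{itemize}
\end{corollary}

\begin{example}
Let $A=J_3(0)\oplus J_2(0)\oplus J_2(1)$. For $k=1$ there are $5$ exceptional points, and at least one is real. For $k=2$ there are $14$, and on an open set none is real.
\end{example}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:real}]
By \eqref{N}, $N(A,k)$ has the parity of the number of even leading blocks, hence of $e$. Nonreal exceptional points come in pairs, so the number of real ones has the parity of $e$. It remains to show that $4\mid k$ if $A$ has no real eigenvalue and a regular $B=UV^\top$ has no real exceptional point.

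In that case the number of real roots of $P(\cdot,\tau)$ is constant on each half-axis, hence zero. By Lemma \ref{ends}(ii), neither $p_k$ nor $h$ has a real root. By \eqref{G}, $G(\lambda)$ then lies, for all real $\lambda$, in the set $\Omega$ of real $k\times k$ matrices without real eigenvalues. Also $|\lambda|G(\lambda)\to\pm V^\top U\in\Omega$ as $\lambda\to\pm\infty$. So $k$ is even, and $V^\top U$ and $-V^\top U$ lie in one component of $\Omega$.

For $M\in\Omega$ put $J_M=\mathrm i(\Pi_+-\Pi_-)$, where $\Pi_\pm$ are the spectral projections for the upper and lower half-planes. This is a real matrix, continuous in $M$, with $J_M^2=-I$. The orientation of $\R^k$ induced by this complex structure is constant on components of $\Omega$. Since $J_{-M}=-J_M$, the orientations for $M$ and $-M$ differ by $(-1)^{k/2}$. Hence $4\mid k$.
\end{proof}

The upper bound needs a construction. A \emph{collision} is a point $(\lambda,\tau)\in\R^2$, $\tau\ne0$, where $P=\partial_\lambda P=0$. We call $P$ \emph{tame} if
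\begin{itemize}
\item[(a)] $(Z_j)$ holds at every real multiple root $\lambda_j$ of $p_0$;
\item[(b)] $\deg p_k=d-k$, and the real roots of $p_k$ and of $h$ are simple;
\item[(c)] $\partial_\tau P\ne0$ and $\partial^2_\lambda P\ne0$ at every collision.
\end{itemize}
A regular $P$ is tame, and its collisions correspond bijectively to its real exceptional points, by Proposition \ref{regular}(i).

\begin{lemma}\label{stable}
If $P$ satisfies {\rm(a)} and {\rm(b)}, then so do all nearby real polynomials \eqref{P}, and their collisions lie in a fixed compact subset of $\R\times(\R\setminus\{0\})$. If $P$ is tame, they are tame, with the same numbers of collisions and of real roots of $p_k$.
\end{lemma}

\begin{proof}
Both conditions are open. By Lemma \ref{ends}, (a) excludes collisions for small $|\tau|$ and (b) for large $|\tau|$, uniformly. In between the roots are bounded. At a collision the Jacobian of $(P,\partial_\lambda P)$ is $-\partial_\tau P\,\partial_\lambda^2P$. Now use (c), the implicit function theorem and compactness.
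\end{proof}

A \emph{piece} of rank $k$ is a pair $(A,B)$ such that $B$ has rank $k$, $P_B$ is tame, and no real eigenvalue of $A$ has more than $k$ Jordan blocks. The last requirement says that $D_k$ has no real zero, so (a)--(c) may be checked on $\chi$. The \emph{cost} of a piece is its number of collisions. A piece is \emph{extendable} if its compression $Z$ has a real eigenvalue.

Nonreal eigenvalues can be appended to a piece. Indeed, if $(A_1,B_1)$ is a piece and $A_2$ has no real eigenvalue, then
\begin{equation}\label{append}
\left(\begin{bmatrix}A_1&*\\0&A_2\end{bmatrix},\begin{bmatrix}B_1&0\\0&0\end{bmatrix}\right)
\end{equation}
is a piece with the same rank, cost and extendability, as $\chi$ is only multiplied by $\det(\lambda I-A_2)$. The next two lemmas give further ways of combining pieces.

\begin{lemma}\label{sum}
Let $(A_i,B_i)$, $i=1,2$, be pieces. There is a piece $(A_1\oplus A_2,B)$ whose rank and cost are the sums of theirs. It is extendable if one of them is.
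\end{lemma}

\begin{proof}
By Lemma \ref{stable} and Corollary \ref{both} we may assume that $P_1=P_{B_1}$ and $P_2=P_{B_2}$ are regular and that the two compressions have no common real eigenvalue. Put $A=A_1\oplus A_2$ and $B_0=B_1\oplus tB_2$. The factor $t$ multiplies the numbers $\varphi_i$ and the roots of $h$ of the second summand. So $B_0$ satisfies (a) and (b) for all but finitely many real $t$.

Call a real solution of $P_1(\lambda,\tau)=P_2(\lambda,t\tau)=0$ with $\tau\ne0$ a \emph{crossing}. Consider the complex curve
$$P_1(\lambda,\tau_1)=P_2(\lambda,\tau_2)=0,\qquad\tau_1\tau_2\ne0 .$$
No root of $P_i$ is constant and there are finitely many exceptional points. Hence the partial derivatives $\partial_\lambda P_i$, $\partial_\tau P_i$ vanish at only finitely many points of the curve. Elsewhere $\lambda$ is a local coordinate, and the algebraic function $\tau_2/\tau_1$ has finitely many critical values. Choose $t$ different from these, and from the values at the excluded points. Then there are finitely many crossings. At each of them $\lambda$ is a simple root of both factors, and the two roots have different derivatives in $\tau$, because $d\tau_2/d\lambda\ne t\,d\tau_1/d\lambda$.

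We now open all crossings at once. Let $p=(x_p,\tau_p)$ be a crossing and $M_p=A+\tau_pB_0$. Then $x_p$ is a semisimple double eigenvalue of $M_p$. Let $\Pi_p$ be its spectral projection. In a basis of eigenvectors of the summands, $\Pi_pB_0\Pi_p=\operatorname{diag}(\alpha_p,\beta_p)$, where $\alpha_p\ne\beta_p$ are the two derivatives. Choose a real $X_p=\Pi_pX_p\Pi_p$ with
$$\tau_p\Pi_p[X_p,B_0]\Pi_p=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
For another crossing $q$ we have $\Pi_p[X_q,B_0]\Pi_p=0$. If $\tau_q=\tau_p$, this holds as $\Pi_p\Pi_q=\Pi_q\Pi_p=0$. Otherwise $X_q$ commutes with $M_q$, so $(\tau_p-\tau_q)[X_q,B_0]=[X_q,M_p]$, and $\Pi_p[X_q,M_p]\Pi_p=0$.

Put $X=\sum_pX_p$ and $B=\exp(\varepsilon X)B_0\exp(-\varepsilon X)$. By first order perturbation theory, the two eigenvalues of $A+(\tau_p+s)B$ near $x_p$ are those of a real matrix
$$x_pI+\begin{bmatrix}s\alpha_p&\varepsilon\\ \varepsilon&s\beta_p\end{bmatrix}+O(s^2+\varepsilon^2).$$
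Its discriminant is $(\alpha_p-\beta_p)^2s^2+4\varepsilon^2+O((|s|+|\varepsilon|)^3)$. So for small $\varepsilon\ne0$ there is no collision in a fixed neighbourhood of $p$. By Lemma \ref{stable} and its proof, the only collisions are the continuations of those of the summands, and they satisfy (c). Simple real eigenvalues of the compression persist as well.
\end{proof}

\begin{lemma}\label{raise}
Let $(A,B_1)$ be a piece of rank $m$, written as in \eqref{Z}, and let $(Z,B_2)$ be a piece of rank $m'$ and cost $0$. For small $\varepsilon>0$ the pair $(A,C\oplus\varepsilon B_2)$ is a piece of rank $m+m'$, with the cost of $(A,B_1)$ and the compression of $(Z,B_2)$.
\end{lemma}

\begin{proof}
The statement on the compression is clear, and so are (a) and (b) for small $\varepsilon$.

The real eigenvalues of $Z+sB_2$ are simple for all real $s$, including $s=0$. There is $\delta>0$ such that the same holds for $Z+Y+sB_2$ whenever $Y$ is real and $\|Y\|\le\delta$. This follows from Lemma \ref{ends}(ii) for large $|s|$ and from compactness for bounded $s$.

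Put $M_1=A_{11}+\tau C$ and $M_2=Z+\varepsilon\tau B_2$. There is $c>0$ such that $\|M_1^{-1}\|\le c/|\tau|$ and $\|M_2\|\le|\tau|/(4c)$ for all large $|\tau|$ and small $\varepsilon$. We use the Riccati reduction of Stewart \cite{Ste}. By the contraction principle the equation
$$X=M_1^{-1}(XM_2+XA_{21}X-A_{12})$$
has a real solution $X=O(1/|\tau|)$, uniformly in $\varepsilon$. Conjugation by $\left[\begin{smallmatrix}I&X\\0&I\end{smallmatrix}\right]$ makes $A+\tau(C\oplus\varepsilon B_2)$ block triangular, with diagonal blocks
$$M_1-XA_{21}=\tau(C+O(1/|\tau|)),\qquad Z+A_{21}X+\varepsilon\tau B_2 .$$
Hence there is $\rho'$, independent of $\varepsilon$, such that for $|\tau|\ge\rho'$ both blocks have only simple real eigenvalues. By the norm bounds their spectra are disjoint. So there are no collisions with $|\tau|\ge\rho'$.

Take $\rho'$ beyond all collisions of $B_1$. For $|\tau|\le\rho'$ the proof of Lemma \ref{stable} does not use (b). It shows that for small $\varepsilon$ the collisions there are the continuations of those of $B_1$.
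\end{proof}

We turn to explicit pieces. Let $A$ be nonderogatory with real spectrum. Let $a_x$ be the size of its block at $x$, and let $x_1<\dots<x_e$ be the eigenvalues with $a_x$ even. Put
$$F(\lambda)=\sum_{i=1}^e\frac{(-1)^{i-1}}{(\lambda-x_i)^2}.$$
For $e\geq 1$ the derivative $F'$ has the sign $(-1)^i$ on $(x_i,x_{i+1})$, where $x_0=-\infty$, $x_{e+1}=+\infty$. Indeed, the poles on either side of $\lambda$ contribute an alternating sum with decreasing terms, and the nearest ones contribute this sign.

Let $R$ be a real strictly proper rational function whose poles are eigenvalues of $A$ and include all $x_i$. Assume that the order of a pole $x$ is at most $a_x$ and has the same parity, and that $R'\ne0$ at the other eigenvalues. For $\delta>0$ put
$$R_\delta=R+\delta\sum_{x\in\sigma(A)}\pm(\lambda-x)^{-a_x}.$$
By the parity assumption we can choose the signs so that near $x$ the derivative of the term for $x$ has the sign of $R'$. Then $R_\delta$ has a pole of order exactly $a_x$ at each $x$, and $R_\delta'/R'\ge1-O(\delta)$ near $\sigma(A)$. Away from $\sigma(A)$ the $i$-th derivative of $R_\delta-R$ is $O(\delta(1+|\lambda|)^{-i-1})$.

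\begin{lemma}\label{one}
Let $A$ be nonderogatory with real spectrum and $e$ even blocks. There is a piece $(A,B)$ of rank one, of cost $0$ for even $e$ and $1$ for odd $e$. It is extendable unless $A$ is a single block of odd size.
\end{lemma}

\begin{proof}
If $e=0$, take $R=1/(\lambda-x)$ with $x\in\sigma(A)$. Otherwise take $R=F-\eta/(\lambda-x_1)$ with small $\eta>0$. The critical points of the latter solve $\psi=-\eta$, where $\psi=(\lambda-x_1)^2F'$. On bounded sets $|\psi|$ is bounded away from zero. Further, $\psi>0$ on $(-\infty,x_1)$, and also on $(x_e,\infty)$ if $e$ is even. If $e$ is odd, then $\psi=-2/\lambda+O(\lambda^{-2})$ and $\psi'>0$ for large $\lambda$.

So $R$ has no real critical point for even $e$, and exactly one for odd $e$. That point is nondegenerate and lies to the right of $\sigma(A)$. The value there is negative, as $R$ then increases to $0$. In all cases $\lambda R$ has a nonzero limit at infinity. For small $\delta$ these properties pass to $Q=R_\delta$.

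Write $Q=v^\top(\lambda I-A)^{-1}u$ and $B=uv^\top$, so that $\chi=\det(\lambda I-A)(1-\tau Q)$. The orders of the poles give (a). The real zeros of $Q$ are simple, which with the behaviour at infinity gives (b). The collisions are the points $(x,1/Q(x))$ with $Q'(x)=0$, and they satisfy (c). Between consecutive eigenvalues $Q$ is monotone, so it has a zero there. For a single even block the numerator of $Q$ has odd degree. This gives extendability.
\end{proof}

The next piece lets two such collisions cancel.

\begin{lemma}\label{two}
Let $A_1,A_2$ be nonderogatory with real spectra. Assume that their even blocks belong to the same eigenvalues $x_1<\dots<x_e$, with $e$ odd. Then there is an extendable piece $(A_1\oplus A_2,B)$ of rank two and cost $0$.
\end{lemma}

\begin{proof}
At infinity $F\sim\lambda^{-2}$ and $F'\sim-2\lambda^{-3}$. Put $g=\varepsilon/(\lambda-x_1)$ and $L=3/(2\varepsilon)$. For small $\varepsilon>0$ all eigenvalues lie in $(-L/3,L/3)$, and
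$$|F'|\ge\tfrac54|g'|\ \text{ for }|\lambda|\le L,\qquad |F|\le\tfrac34|g|\ \text{ for }|\lambda|\ge L,\qquad F(L/3)>g(L/3)>0 .$$
Fix $\varepsilon$, and let $F_i$ be the function $F_\delta$ formed for $A_i$. For small $\delta$ the derivatives $F_1',F_2'$ have the sign of $F'$ on $[-L,L]$, and
\begin{equation}\label{ineq}
|F_i'|>|g'|\ \text{ for }|\lambda|\le L,\qquad |F_i|<|g|\ \text{ for }|\lambda|\ge L,\qquad F_i(L/3)>g(L/3).
\end{equation}
Let $q_i=\det(\lambda I-A_i)$ and $U=u_1\oplus u_2$, with $u_i$ cyclic for $A_i$. We can choose $V$ so that
$$G=\begin{bmatrix}F_1&g\\-g&-F_2\end{bmatrix},\qquad \chi=q_1q_2\bigl((1-\tau F_1)(1+\tau F_2)+\tau^2g^2\bigr),$$
because the $i$-th column of $G$ has denominator $q_i$. Put $B=UV^\top$. The matrix $V^\top U=\left[\begin{smallmatrix}0&\varepsilon\\-\varepsilon&0\end{smallmatrix}\right]+O(\delta)$ has no real eigenvalue.

The polynomial $q_1q_2g^2$ vanishes at each common eigenvalue, so the last term of $\chi$ does not affect any $E_{j,a}$. The numbers $\varphi_i$ are thus the leading coefficients of $F_1$ and $-F_2$ at their poles. For blocks of equal size they have opposite signs. This gives (a).

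For real $\sigma$ put $w_1=F_1-\sigma$, $w_2=F_2+\sigma$ and $\Psi=q_1q_2(g^2-w_1w_2)$. This is $\sigma^2\chi(\lambda,1/\sigma)$ for $\sigma\ne0$, and the coefficient of $\tau^2$ in $\chi$ for $\sigma=0$. We show that every real root $x$ of $\Psi$ is simple, which gives (b) and excludes collisions.

If $x$ is not an eigenvalue, then $w_1w_2=g^2$ at $x$. So $|F_1+F_2|=|w_1+w_2|\ge2|g|$, and $|x|<L$ by \eqref{ineq}. The numbers $F_1'w_2$ and $F_2'w_1$ have the same sign, whence
$$|(w_1w_2)'|\ge2\sqrt{F_1'F_2'}\,|g|>|(g^2)'| .$$
At a common eigenvalue $\Psi=-(q_1F_1)(q_2F_2)\ne0$. If $x$ is an eigenvalue of $A_1$ only, then near $x$ the polynomial $\Psi$ is a nonvanishing function times $g^2/w_1-w_2$. The derivative of the latter at $x$ is
$$-g(x)^2\lim_{\lambda\to x}\frac{F_1'}{w_1^2}-F_2'(x).$$
It is nonzero, since $F_1'$ and $F_2'$ have the same sign and $F_2'(x)\neq0$. The case of $A_2$ is symmetric.

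Finally, $g^2-F_1F_2$ changes sign on $(L/3,L)$ by \eqref{ineq}, so the piece is extendable.
\end{proof}

\begin{lemma}\label{small}
There is an extendable piece $(A,B)$
\begin{itemize}
\item[(i)] of rank two and cost $0$, if $A=J_a(x)$ with $x$ real and $a\ge3$ odd;
\item[(ii)] of rank two and cost $0$, if $A$ is $3\times3$ with eigenvalues $x$, $\alpha\pm\mathrm i\beta$, $\beta\ne0$;
\item[(iii)] of rank one and cost $2$, if $A$ is $2\times2$ with eigenvalues $\alpha\pm\mathrm i\beta$, $\beta\ne0$.
\end{itemize}
Further, {\rm(iv)} if $A$ is $k\times k$ without real eigenvalues and $4\mid k$, there is a piece $(A,B)$ of rank $k$ and cost $0$.
\end{lemma}

\begin{proof}
Put $y=\lambda-x$ and $q=(\lambda-\alpha)^2+\beta^2$.

(i) For $B=e_ae_1^\top-e_1(e_a+e_3)^\top$ formula \eqref{G} gives $\chi=y^a-\tau+\tau^2(y^{a-2}+y)$. Here $\partial_\lambda\chi>0$ for real $\lambda$ and $\tau\ne0$. Conditions (a) and (b) are read off directly, and $x$ is a root of $p_2$.

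(ii) As in Lemma \ref{two} we realize $G=\left[\begin{smallmatrix}0&1/y\\-y/q&0\end{smallmatrix}\right]$. Then $\chi=y(q+\tau^2)$, $p_2=y$ and $h=\eta^2+1$.

(iii) Realize $G=(\lambda-\alpha)/q$. It has one simple real zero, and two nondegenerate real critical points with nonzero values.

(iv) With the complex structure $J_A$, the space $\R^k$ becomes $\C^{k/2}$, and $A$ becomes complex linear with spectrum in the upper half-plane. By Lyapunov's theorem there is an inner product with $\operatorname{Im}\langle Az,z\rangle>0$ for $z\ne0$. As $k/2$ is even, we can use the standard quaternionic structure
$$B(z_1,z_2,z_3,z_4,\dots)=(-\bar z_2,\bar z_1,-\bar z_4,\bar z_3,\dots)$$
in orthonormal coordinates. Then $B^2=-I$ and $\langle Bz,z\rangle=0$. Hence neither $B$ nor any $A+\tau B$ with real $\tau$ has a real eigenvalue.
\end{proof}

\begin{lemma}\label{extend}
If $A\in\R^{n\times n}$ has an extendable piece of rank $m$, then it has a piece of the same cost and of any rank $k$ with $m\le k\le n$.
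\end{lemma}

\begin{proof}
Let $k>m$. The compression $Z$ has real eigenvalues, and they are simple. If there are at least two, or if $k=m+1$, then Lemma \ref{one} and \eqref{append} give a piece $(Z,B_2)$ of rank one and cost $0$. It is extendable in the former case. Otherwise $Z$ has one real eigenvalue and size $n-m\ge2$, so it has a nonreal pair. Then Lemma \ref{small}(ii) and \eqref{append} give an extendable piece $(Z,B_2)$ of rank two and cost $0$. Apply Lemma \ref{raise}, and repeat until the rank is $k$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:real}]
By Lemma \ref{stable} and Corollary \ref{both} it suffices to find one $B$ of rank $k$ with $P_B$ tame and $\nu(A,k)$ collisions.

Suppose that $A$ has no real eigenvalue. It has real invariant subspaces of every even dimension. If $4\mid k$, use Lemma \ref{small}(iv) and \eqref{append}. Otherwise use Lemma \ref{small}(iii), \eqref{append} and Lemma \ref{extend}.

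Now let $A$ have a real eigenvalue. Split off the blocks at real eigenvalues which are not leading, and let $B$ vanish on them. This does not change $P_B$. So we may assume that the largest number $m$ of blocks at a real eigenvalue, say at $x_*$, is at most $k$.

Distribute the blocks at real eigenvalues among $m$ nonderogatory summands $A_1,\dots,A_m$. Each summand then has a block at $x_*$. Call a summand \emph{odd} if it has an odd number of even blocks, and choose a distribution with the fewest odd summands. Any two odd summands have their even blocks at the same eigenvalues. Indeed, if only one of them had an even block at $x$, exchanging their parts at $x$ (one part may be empty) would leave neither of them odd.

Group the odd summands in pairs; one is left over exactly when $e$ is odd. Apply Lemma \ref{two} to the pairs and Lemma \ref{one} to all other summands. Lemma \ref{sum} and \eqref{append} give a piece for $A$ of rank $m$ and cost $\nu(A,k)$. If $k=m$ we are done, and if the piece is extendable Lemma \ref{extend} finishes the proof.

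In the remaining case $n\ge k>m$, and every $A_i$ is a single block of odd size. So either one of these blocks has size at least $3$, or all have size $1$ and $A$ has a nonreal eigenvalue. Replace one of the rank one pieces by the piece from Lemma \ref{small}(i) or (ii), respectively, using \eqref{append} for the nonreal eigenvalues. Lemma \ref{sum} now gives an extendable piece of rank $m+1\le k$ and cost $0$, and Lemma \ref{extend} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:real}]
Regular matrices form an open dense set. For them an analytic definition on a half-axis is possible exactly when it contains no exceptional point, by Proposition \ref{regular}(i). This gives (i).

If $A$ has a real eigenvalue, then $\nu(A,k)\le1$, and replacing $B$ by $-B$ if necessary removes the real exceptional point from $(0,+\infty)$. So let $A$ have no real eigenvalue. If $k$ is odd and $B$ is regular, then $h$ has a simple real root. Thus $P$ has a real root for large $\tau>0$ but none for small $\tau$, and there is a positive exceptional point.

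If $k$ is even, write $A$ in block upper triangular form with a $k\times k$ first diagonal block $A_1$, and take $B=A_1\oplus0$. Then $h$, $p_k$ and $P(\cdot,\tau)$, $\tau\ge0$, have no real roots. By Lemma \ref{ends}(ii) and compactness this persists for nearby $B$ of rank $k$. The regular ones among them have no positive exceptional point.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bru} L. Brusotti, Sulla ``piccola variazione'' di una curva piana algebrica reale, \emph{Rend. Accad. Lincei} (5) 30 (1921), 375--379.
\bibitem{BS} C.I. Byrnes, P.K. Stevens, Global properties of the root-locus map, in \emph{Feedback Control of Linear and Nonlinear Systems}, Lecture Notes in Control and Inform. Sci. 39, Springer, 1982.
\bibitem{DMM} F. De Ter\'an, C. Mehl, V. Mehrmann, Low rank perturbation of regular matrix pencils with symmetry structures, arXiv:1902.00444.
\bibitem{FRS} S. Friedland, J.W. Robbin, J.H. Sylvester, On the crossing rule, \emph{Comm. Pure Appl. Math.} 37 (1984), 19--37.
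\bibitem{HM} L. H\"ormander, A. Melin, A remark on perturbations of compact operators, \emph{Math. Scand.} 75 (1994), 255--262.
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, Springer, 1966.
\bibitem{Lax} P.D. Lax, The multiplicity of eigenvalues, \emph{Bull. Amer. Math. Soc.} 6 (1982), 213--214.
\bibitem{Lid} V.B. Lidskii, To perturbation theory of non-selfadjoint operators, \emph{Zh. Vychisl. Mat. i Mat. Fiz.} 6 (1966), 52--60.
\bibitem{MBO} J. Moro, J.V. Burke, M.L. Overton, On the Lidskii--Vishik--Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure, \emph{SIAM J. Matrix Anal. Appl.} 18 (1997), 793--817.
\bibitem{MD} J. Moro, F.M. Dopico, Low rank perturbation of Jordan structure, \emph{SIAM J. Matrix Anal. Appl.} 25 (2003), 495--506.
\bibitem{RW1} A.C.M. Ran, M. Wojtylak, Eigenvalues of rank one perturbations of unstructured matrices, \emph{Linear Algebra Appl.} 437 (2012), 589--600.
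\bibitem{RW2} A.C.M. Ran, M. Wojtylak, Global properties of eigenvalues of parametric rank one perturbations for unstructured and structured matrices, \emph{Complex Anal. Oper. Theory} 15 (2021), 44; arXiv:2007.01188.
\bibitem{RW3} A.C.M. Ran, M. Wojtylak, Global properties of eigenvalues of parametric rank one perturbations for unstructured and structured matrices II, arXiv:2203.07811.
\bibitem{Sav} S.V. Savchenko, On the change in the spectral properties of a matrix under a perturbation of a sufficiently low rank, \emph{Funct. Anal. Appl.} 38 (2004), 69--71.
\bibitem{SZ} B. Shapiro, K. Zarembo, Level crossing in random matrices: I. Random perturbation of a fixed matrix, arXiv:1603.03307.
\bibitem{Son} E.D. Sontag, \emph{Mathematical Control Theory}, 2nd ed., Springer, 1998.
\bibitem{Ste} G.W. Stewart, Error and perturbation bounds for subspaces associated with certain eigenvalue problems, \emph{SIAM Rev.} 15 (1973), 727--764.
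\end{thebibliography}

\end{document}
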